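\documentclass[sigconf,nonacm]{acmart}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{\emph{#1}} }

\begin{document}
\title{A Counting Proof of Training Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier is training stable if deleting a record changes no prediction by a
larger factor than it changes the prediction on that record, or than a constant
$\delta$. Long, Bindschaedler, and Gunter introduced this property to bound
membership leakage over all queries by measuring one query. They asserted it for
Bayes inference, naive Bayes, linear statistical queries, and random decision trees.

We give one short proof for all four families. It uses the fact that
$(a+1)/(b+1)\ge a/b$ for $0<a\le b$, together with a count of the records in a
denominator. For naive Bayes we recover the original constant, and improve it under
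Laplace smoothing. The other original constants, $4/3$ and $(4/3)^{|\F|}$, are false
on some datasets. Our proof gives $3/2$ and $2^{|\F|}$, and we show that these are
the best possible.
\end{abstract}

\maketitle

\section{Introduction}

An adversary who wants to know whether a record was used to train a classifier can
query the record itself (a \emph{direct} attack) or any other point (an
\emph{indirect} attack). The data owner can measure the record's effect on the direct
query by retraining once, but indirect queries are too numerous to check.

The main theoretical result of Long, Bindschaedler, and Gunter~\cite[Section~6]{lbg}
is that the direct measurement suffices for several common classifiers. The result
has two parts. The first says that a property called \emph{training stability} turns
the direct measurement into a bound for all queries. This is a substitution into the
definition. The second part holds the work: it says that these classifiers are
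training stable.

The original argument for the second part treats each classifier separately and takes
about forty displayed formulas. It computes prediction ratios case by case, solves a
quadratic inequality, and then tries to pass the stability of one frequency to
products and means of frequencies.

We treat increases and decreases separately instead. Each of these classifiers
multiplies empirical frequencies. When a record is inserted, its own score contains
every factor that rises and no factor that falls, so no other score rises by more. A
score can fall only because a denominator gains one record, so $\delta$ can be read
from the denominators. There is never a need to compare a fall with a rise.

\head{Contributions.}
We prove training stability for all four families from one lemma and two counting
arguments (Theorem~\ref{thm:main}). No result of~\cite{lbg} is assumed. The proof
includes smoothed naive Bayes, linear statistical queries (LSQ), and the lower
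inequality for random decision trees, for which~\cite{lbg} gives no formal proof.

We do not prove every constant as printed in~\cite{lbg}, because two of them are
incorrect. In those cases we give a counterexample and prove the optimal constant
(Table~\ref{tab:delta}).

\begin{table*}[t]
\caption{Stability constants $\delta$. Here $n_{\min}$ is the size of the smallest
class in the training set and $s=\max(2,n_{\min})$.}
\label{tab:delta}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Classifier} & \textbf{Stated in~\cite{lbg}} & \textbf{Proved here} &
\textbf{Comparison}\\ \hline\hline
Naive Bayes & $\frac{n}{n-1}\bigl(\frac{n_{\min}}{n_{\min}-1}\bigr)^{m-1}$ &
$\frac{n}{n-1}\bigl(\frac{s}{s-1}\bigr)^{m-1}$ &
Equal whenever the original is defined\\ \hline
Smoothed naive Bayes & $\frac{n}{n-1}\bigl(\frac{n_{\min}+v}{n_{\min}}\bigr)^{m-1}$ &
$\frac{n}{n-1}\bigl(\frac{s+v}{s+v-1}\bigr)^{m-1}$ &
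Never larger; smaller if $m,v\ge2$\\ \hline
Bayes inference, random trees & $4/3$ & $3/2$ &
Original false; ours optimal\\ \hline
Linear statistical queries & $(4/3)^{|\F|}$ & $2^{|\F|}$ &
Original false; ours optimal\\ \hline
\end{tabular}
\end{table*}

\section{Problem Statement}

An algorithm $\A$ is run on a training set with and without a target record. We want
to bound the ratio between the two outputs on every query, given the ratio on the
target.

\head{Notations.}
A record is a pair $z=(\x,y)\in Z=X^m\times Y$, with $m\ge1$ features and a label.
The training set $T$ is a multiset of $n\ge2$ records. The target is
$t=(\x^*,y^*)\in T$, and $T'$ is $T$ with one copy of $t$ deleted. For $E\subseteq Z$,
let $N(E)$ count the records of $T$ in $E$.

We write $p(z)$ for the score $p_{\A(T)}(y\mid\x)$ that the trained classifier gives
to label $y$ on query $\x$. A prime marks the same quantity computed from $T'$. When
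$p'(t)>0$, the \emph{direct ratio} is $r=p(t)/p'(t)$. A frequency $0/0$ is read as
$0$. Two scores $u,u'$ are \emph{within a factor} $\gamma$ if
$u'/\gamma\le u\le\gamma u'$.

\section{Background on Membership Privacy}

The definitions and the theorem in this section are due to~\cite{lbg}.

\begin{definition}[DTP and PDTP]
The record $t$ is \emph{$\epsilon$-differentially training private} ($\epsilon$-DTP)
if $p(z)$ and $p'(z)$ are within a factor $e^\epsilon$ for every $z\in Z$. It is
\emph{pointwise} so ($\epsilon$-PDTP) if this holds for every $z$ with feature vector
$\x^*$.
\end{definition}

\begin{definition}[Training Stability]\label{def:stable}
The algorithm $\A$ is \emph{$\delta$-training stable} on $T$ if, for each $t\in T$
with $p(t),p'(t)>0$ and each $z\in Z$, the scores $p(z)$ and $p'(z)$ are within a
factor $\max(\delta,r,1/r)$.
\end{definition}

\begin{theorem}\label{thm:reduce}
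Let $\A$ be $\delta$-training stable on $T$, and let $t\in T$ have $p(t)>0$. If $t$
is $\epsilon$-PDTP, then it is $\max(\epsilon,\ln\delta)$-DTP.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

The condition $p(t)>0$ is tacit in~\cite{lbg}, since Definition~\ref{def:stable} says
nothing about other records. It holds automatically for the four families below.

\section{Bounds on Indirect Membership Attacks}

In this section we write the four families in a common form, state the main theorem,
and show that the corrected constants cannot be lowered.

\subsection{Products of Frequencies}

\begin{definition}[Frequency Product]
Fix, independently of the training set, events $A_j\subseteq B_j\subseteq Z$,
smoothing constants $0\le\alpha_j\le\beta_j$, and an exponent $w>0$. Suppose each $z$
lies in finitely many $A_j$. The associated \emph{frequency product} is
\[
 p(z)=\prod_{j:\,z\in A_j} f_j^{\,w},
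 \qquad f_j=\frac{N(A_j)+\alpha_j}{N(B_j)+\beta_j}.
\]
Unless stated otherwise, $w=1$ and $\alpha_j=\beta_j=0$.
\end{definition}

\begin{lemma}\label{lem:rise}
For a frequency product with $p'(t)>0$, we have $p(z)\le r\,p'(z)$ for all $z\in Z$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

In words, no query gains more from a record than the record itself does. The constant
$\delta$ plays no part in this direction.

\subsection{Training Stability of the Four Families}

We use the scores analyzed in~\cite{lbg}. As there, they are not renormalized over
the labels (see Section~\ref{sec:discussion}).

\head{Bayes Inference.}
The score of $(\x,y)$ is the fraction of the records with features $\x$ that have
label $y$. There is one factor, with $A=\{(\x,y)\}$ and $B=\{\x\}\times Y$.

\head{Naive Bayes.}
Let $n_y$ count the records with label $y$, and let $n_{i,a,y}$ count those among
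them whose $i$th feature is $a$. The score is the frequency product
\[
 p(\x,y)=\frac{n_y}{n}\prod_{i=1}^m\frac{n_{i,x_i,y}+\alpha}{n_y+v}.
\]
The plain classifier has $\alpha=v=0$. Under Laplace smoothing, $\alpha=1$ and $v\ge1$
bounds the number of values of a feature. Let $n_{\min}$ be the size of the smallest
class that occurs in $T$, and put $s=\max(2,n_{\min})$.

\head{Linear Statistical Queries.}
Let $\F$ be a finite set of features $\chi:X^m\to\{0,1\}$. An LSQ
classifier~\cite{roth} with logarithmic coefficients multiplies one frequency for each
$\chi\in\F$ with $\chi(\x)=1$. This is the frequency of $A=\chi^{-1}(1)\times\{y\}$
within a fixed event $B\supseteq A$, which may depend on $\chi$ and $y$. The choice
$B=Z$ gives a probability, and other choices give conditional probabilities.

\head{Random Decision Trees.}
Fix $K$ trees, drawn independently of the data~\cite{fan}. The leaves of each tree
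partition $X^m$. The score of $(\x,y)$ is the geometric mean, over the trees, of the
frequency of $y$ in the leaf $L$ containing $\x$. Thus $A=L\times\{y\}$,
$B=L\times Y$, and $w=1/K$. Bayes inference is the case of one tree whose leaves are
single points. Call a leaf \emph{critical} if it holds exactly three records of $T$,
two with one label and the third with another.

\begin{theorem}[Main Theorem]\label{thm:main}
For each classifier above, every $T$, every $t\in T$ with $p'(t)>0$, and every
$z\in Z$,
\begin{equation}\label{eq:main}
 p'(z)/\delta\;\le\;p(z)\;\le\;r\,p'(z),
\end{equation}
where
\begin{enumerate}
\item[(a)] $\delta=\frac{n}{n-1}\bigl(\frac{s+v}{s+v-1}\bigr)^{m-1}$ for naive Bayes,
plain or smoothed;
\item[(b)] $\delta=2^{|\F|}$ for linear statistical queries;
\item[(c)] $\delta=3/2$ for Bayes inference and random decision trees, and
$\delta=4/3$ if no leaf is critical.
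\end{enumerate}
Hence these classifiers are $\delta$-training stable, and each $\epsilon$-PDTP record
is $\max(\epsilon,\ln\delta)$-DTP.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

\subsection{Lower Bounds on the Constants}

The changes to the constants of~\cite{lbg} in parts (b) and (c) are forced.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] A single tree with a critical leaf is not $\delta$-training stable for any
$\delta<3/2$.
\item[(ii)] For each size of $\F$, there are an LSQ classifier and a dataset for which
no $\delta<2^{|\F|}$ works. The value $(4/3)^{|\F|}$ also fails for the LSQ form of
naive Bayes given in~\cite{lbg}.
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app}.
\end{proof}

In particular, Theorem~\ref{thm:main} proves the original $4/3$ claim for Bayes
inference on exactly those datasets where it is true.

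\section{Related Work}

Shokri et al.~\cite{shokri} demonstrated black-box membership attacks on classifiers.
Long, Bindschaedler, and Gunter~\cite{lbg} proposed DTP to measure this risk. Theirs
is the closest work, and we know of no other proof of these stability results. The
direction in which a single frequency moves, and the factor-by-factor comparison with
the target, already appear in their naive Bayes calculation. Lemma~\ref{lem:rise}
isolates that idea. We add the observation that it settles the upper inequality for
all four families, and the counting arguments for the lower inequality. Their
Lipschitz bound and their negative example for nearest neighbors are separate results
that we do not revisit.

The inequality behind Lemma~\ref{lem:rise} is the classical mediant inequality.
Updating counts to evaluate a leave-one-out model is also standard~\cite{kohavi}. Work
on differentially private naive Bayes, such as~\cite{zc}, bounds the change in each
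parameter in order to calibrate noise. Here no noise is added, and the changes at
different queries are compared with each other.

Later work compares direct and indirect queries for other models. Long et
al.~\cite{long18} found experimentally that indirect attacks are sometimes stronger.
Ye et al.~\cite{ye} proved, for Gaussian processes with suitable kernels, that the
target is a stationary point of leave-one-out distinguishability.
Lemma~\ref{lem:rise} gives a global maximum, for a different measure and different
models.

\section{Discussion}\label{sec:discussion}

\head{Difference from the Original Proof.}
For Bayes inference, \cite{lbg} compares a fall with the direct ratio by solving
$(b/(b-1))^2>a/(a-1)$. Here $b$ records have features $\x^*$, and $a$ of them have
label $y^*$. The solution is $b<a+\sqrt{a(a-1)}$, but it is printed in the opposite
direction, which loses the case $(a,b)=(2,3)$. For random trees, \cite{lbg} bounds a
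geometric mean of maxima by the maximum of the geometric means, which is not valid in
general. Neither step is needed for~\eqref{eq:main}, which contains no maximum.

\head{Normalized Scores.}
The naive Bayes statement of~\cite{lbg} must be read, as its proof reads it, for
unnormalized scores. With $m=1$, normalized plain naive Bayes is Bayes inference, so
the constant $n/(n-1)$ would fail whenever $n\ge4$ and there is a critical leaf.
Still, summing~\eqref{eq:main} over the labels shows that the normalizing sums obey
the same two bounds. The normalized scores are therefore within a factor $\delta r$.

\head{More General LSQ Coefficients.}
One could read~\cite{lbg} as allowing the factor for $\chi$ to be the frequency of an
event unrelated to $\chi$. Inserting a record multiplies a positive count by a number
in $[1,2]$, and so multiplies a positive frequency by a number in $[1/2,2]$. Thus
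$\delta=2^{|\F|}$ still works, unless some target covered by
Definition~\ref{def:stable} has $p'(z)=0<p(z)$ for some $z$. In that case no $\delta$
works.

\section{Open Questions}

\head{Other Classifiers.}
Our argument needs the events $A_j$ and $B_j$ to be fixed in advance. It does not
apply to trees whose splits are learned, or to the neural networks, logistic
regressions, and support vector machines left open in~\cite{lbg}. \emph{Which natural
conditions on these models make the target the query with the largest gain?}

\section{Conclusions}

Training stability of the four families follows from two observations. Every factor
that a record raises belongs to that record's own score, and every fall is paid for by
one extra record in a denominator. These recover the naive Bayes bounds of~\cite{lbg}
and give the optimal constants for the other classifiers.

\appendix
\section{Proofs}\label{app}

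Throughout, we pass from $T'$ to $T$ by inserting $t$.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
As in~\cite{lbg}, the PDTP condition at $z=t$ gives $p'(t)>0$ and
$\max(r,1/r)\le e^\epsilon$. The factor in Definition~\ref{def:stable} is then at most
$\max(\delta,e^\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rise}]
If $t\in A_j$, then $0<f'_j\le1$, and its numerator and denominator both gain $1$, so
$f_j\ge f'_j$. If $t\notin A_j$, the numerator is unchanged, so $f_j\le f'_j$. Hence
\[
 p(z)\le p'(z)\prod_{j:\,t\in A_j}(f_j/f'_j)^w=r\,p'(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper inequality is Lemma~\ref{lem:rise}. For the lower one, let $z=(\x,y)$. We
may assume $p'(z)>0$.

(a) The right side of
\[
 n\,(n_y+v)^{m-1}\,p(z)=\frac{n_y}{n_y+v}\prod_{i=1}^m(n_{i,x_i,y}+\alpha)
\]
is nondecreasing in every count. The multiplier $n(n_y+v)^{m-1}$ on the left grows by
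a factor of at most $\delta$, because $n_y$ changes only if $y=y^*$, and $p'(t)>0$
gives $n_{y^*}\ge s$. So $p(z)\ge p'(z)/\delta$.

(b) A factor $N(A)/N(B)$ of $p(z)$ falls only if $t\in B\setminus A$, and it is then
multiplied by $1-1/N(B)$. In that case $B$ holds $t$ and, since $p'(z)>0$, a record of
$A$. So $N(B)\ge2$, and each of the at most $|\F|$ factors is multiplied by at least
$1/2$.

(c) Argue as in (b). For a falling factor, $\x^*$ lies in the leaf and $y\ne y^*$. The
leaf holds $t$, a record labeled $y$, and, since $p'(t)>0$, a second record labeled
$y^*$. So $N(B)\ge3$, with equality only for a critical leaf. Each frequency, and hence
their geometric mean, is multiplied by at least $2/3$, or by at least $3/4$ if no leaf
is critical.

The final assertion follows from~\eqref{eq:main} and Theorem~\ref{thm:reduce}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
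(i) In a critical leaf, let $t$ be one of the two records that share a label, and let
$z$ be the third record. Then $r=(2/3)/(1/2)=4/3$, whereas
$p'(z)/p(z)=(1/2)/(1/3)=3/2$.

(ii) Take $X=\{0,1\}$, the features $\chi_i(\x)=x_i$ for $1\le i\le m$, and
frequencies conditional on the label. Let $T$ consist of $t=(\mathbf0,y)$ and
$z=(\mathbf1,y)$. Then $p(t)=p'(t)=1$, whereas $p(z)=2^{-m}$ and $p'(z)=1$. This
forces $\delta\ge2^m=2^{|\F|}$. The example in~\cite{lbg} adds the feature
$\chi_0\equiv1$, whose factor is the class prior. That factor is $1$ here, and
$(4/3)^{m+1}<2^m$ for all $m\ge1$.
\end{proof}

\end{document}
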